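# Certifying Probabilistic Controlled Invariant Sets for Linear MDPs Without Observing a Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether probabilistic controlled invariant sets (PCIS) can be certified from a log from which every failed episode has been deleted. The dynamics, the logging policy, the initial distribution and the number of deleted episodes are all unknown. For linear MDPs, under positivity, coverage and connectivity conditions, we show that the surviving episodes determine the transition kernel on the safe set up to a single scalar. Once a seed set bounds this scalar, we characterize exactly what can be certified. We then construct a conservative safety operator that reaches this limit to accuracy $\gamma$ from $\tilde O(\kappa_2N^2/\gamma^2)$ episodes. Here $N$ is the horizon, $\kappa_2$ measures coverage of the pairwise products of the features, and the suppressed factor is polynomial in the other parameters. A lower bound matches the dependence on $\kappa_2$, $N$ and $\gamma$ up to logarithms. Finally, we use the operator to synthesize a PCIS that is nearly as large as any certifiable one.

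## I. Introduction

A reinforcement learning (RL) agent acting on a physical system is often supervised by a *shield*, which overrides actions likely to lead out of a safe region $\mathcal X_S$. A natural basis for a shield is a *probabilistic controlled invariant set* (PCIS) [2], in which the state can be held for $N$ steps with probability at least $1-\epsilon$. Hashimoto et al. [1] compute such sets from data for linear Markov decision processes (MDPs) [3]. They regress the safety value of the next state on known features, subtract a confidence width, and certify the result on held-out data.

Problem 1 of [1] takes the dataset to be a subset of $\mathcal X_S\times\mathcal U\times\mathcal X_S$, so it contains no failure. This is harmless if no failure happened to occur. But failures may also have been removed, as when only completed runs are archived or a crash destroys the log. The confidence hypothesis of [1] then breaks down. For $N=1$ and reference set $\mathcal X_S$, every regression target equals one. Once the widths are small, the recursion accepts all of $\mathcal X_S$ whatever the dynamics, and held-out data from the same archive agree. We therefore ask: *which sets can be certified from surviving episodes alone?*

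One might expect nothing beyond prior knowledge, since a rarely logged state may be dangerous or merely rarely visited. We show that only one number is lost. The penultimate state of a stored episode was selected for surviving one more step, whereas the final state was not. Comparing the last two transitions therefore reveals relative survival probabilities. The finite rank of a linear MDP lets us combine these comparisons stably over the whole state space.

**Table I. Comparison with the closest approaches.**

| Approach | What data are available? | What is known about the next-state law? | What is obtained? |
|---|---|---|---|
| Data-driven PCIS and shields [1], [4], [5] | Unselected transitions | Linear or tabular structure | Safe set or shield |
| Truncated or conditioned dynamics [9], [10] | Selected transitions | Parametric family | Model parameters |
| **This work** | **Surviving episodes only** | **Linear structure with arbitrary measures** | **Nearly the largest certifiable PCIS** |

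**Related work.** The shields of [1], [4], [5] are built from samples of the true kernel. The correction for missing survival mass in [6] uses an observed failure signal. Inference from survivors goes back to Wald, who knew the number of losses [7]. Modern results cover truncated Gaussians [8], linear systems with Gaussian noise [9], and birth–death processes conditioned on survival [10]. In these results a parametric form extrapolates the missing mass. Here no parametric form is assumed for the next-state measures.

Several of our tools have antecedents. Comparing differently weighted samples, and the role of connectivity in doing so, come from selection-bias models [11], [12]. On a finite space, our path law is a toric homogeneous Markov chain [13]. Lemma 2 is related in spirit to the improved Cheeger inequality [14], Lemma 4 is an instrumental-variable estimator [15], and the covering of value functions follows [3]. To our knowledge, the following contributions are new.

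- We show that surviving episodes determine the safe part of the kernel up to scale, without knowledge of the logging policy, and we identify the exact limit of certification (Theorem 1).
- We construct an operator that is conservative at every sample size and approaches this limit at a polynomial rate (Theorem 2).
- We show that deleting failures changes the coverage requirement. In the worst case, covering the features is insufficient and their *products* must be covered (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|f\|_\infty$ for the supremum norm, and $\operatorname{osc}f=\sup f-\inf f$. The map $\operatorname{sat}$ clips a number to $[0,1]$, and $\delta_x$ is the point mass at $x$. The confidence level is $\eta=1-\delta$. All sets and functions are Borel.

## II. Problem Setup

Let $\mathcal X\subseteq\mathbb R^n$ be the state space, $\mathcal U$ a finite action set, and $\mathcal X_S\subsetneq\mathcal X$ a compact safe set. We write $z=(x,u)$ and $\mathcal Z=\mathcal X_S\times\mathcal U$.

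**Assumption 1 (Linear MDP [1]).** The kernel is $\mathbb P(A\mid z)=\sum_{\ell=1}^d\phi_\ell(z)\nu_\ell(A)$. The feature map $\phi$ is known and Lipschitz in $x$, with $\|\phi\|\le1$. The signed measures $\nu_\ell$ are unknown, with $\|\nu_\ell\|_{\rm TV}\le1$.

For $\Omega\subseteq\mathcal X_S$, the best probability of remaining in $\Omega$ for $N$ steps is $p_0^\Omega$, where [2]

$$p_N^\Omega=1_\Omega,\qquad p_j^\Omega(x)=1_\Omega(x)\max_u\mathbb E[p_{j+1}^\Omega(x')\mid x,u].$$

**Definition 1 (PCIS).** The safety operator is $\mathcal Q^N_\epsilon(\Omega)=\{x\in\Omega:p_0^\Omega(x)\ge1-\epsilon\}$. An $(N,\epsilon)$-*PCIS* is a fixed point of this operator.

Let $s(z)=\mathbb P(\mathcal X_S\mid z)$ be the one-step survival probability.

**Assumption 2 (Seed and positivity).** We know a set $\Omega_0\subseteq\mathcal X_S$, a nonempty set of pairs $\mathcal S_0\subseteq\Omega_0\times\mathcal U$, and constants $0<s_0\le1-\epsilon_0$ such that

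$$\mathbb P(\Omega_0\mid z)\ge1-\epsilon_0\ \text{ on }\mathcal S_0,\qquad s\ge s_0\ \text{ on }\mathcal Z.$$

The first condition is the initial shield of [1]. The second is a survival floor of the kind used in truncated estimation [8], [9]. We call a kernel *admissible* if it satisfies Assumptions 1 and 2 with the given features, seed and constants.

**Assumption 3 (Surviving episodes).** Independent episodes with a fixed number $H\ge2$ of transitions are run from an unknown initial law under an unknown stationary randomized policy $\pi$. An episode is stored exactly when all its states lie in $\mathcal X_S$. The action selected at the final state is stored too, as in a SARSA record, but its outcome does not affect storage. We observe $T$ stored episodes and nothing else.

If $\pi$ can be queried, the final action may instead be drawn afterwards. Define the sub-Markov kernel

$$K(z,dx',u')=1_{\mathcal X_S}(x')\,\mathbb P(dx'\mid z)\,\pi(u'\mid x')$$

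on $\mathcal Z$. Label the last three pairs of a stored episode $z_0,z_1,z_2$. For some unknown finite measure $\rho$, their law is proportional to

$$\rho(dz_0)\,K(z_0,dz_1)\,K(z_1,dz_2).\tag{1}$$

Let $m_0,m_1$ be the marginals of $z_0,z_1$ under this law. Let $\mathcal L_j$ be the span of the $j$-fold products of features, viewed as functions on $\mathcal Z$. Then $\dim\mathcal L_j\le d^j$. Assumption 1 gives $1\in\mathcal L_1$, and $Kg\in\mathcal L_1$ for every bounded $g$.

**Definition 2 (Coverage).** For $j=1,2$, let $\kappa_j$ be the least constant such that $\|f\|_\infty^2\le\kappa_j\int f^2\,dm_t$ for all $f\in\mathcal L_j$ and $t=0,1$.

We have $1\le\kappa_1\le\kappa_2$. Both are finite if, for example, $m_0$ and $m_1$ have full support.

**Definition 3 (Linked kernel).** Fix $\alpha\in(0,1)$. Join $z,z'\in\mathcal Z$ by an edge if their next-state laws, conditioned on $\mathcal X_S$, dominate a common measure of mass $\alpha$. The kernel is $\alpha$-*linked* if this graph is connected.

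No bound on path lengths is required. The conditioned laws are continuous in total variation, so on a connected $\mathcal X_S$ all pairs with the same action are linked automatically. It then suffices that different actions have overlapping outcomes somewhere, possibly from different states. Coverage and linking will be needed for tightness only.

**Problem 1.** Given $\Omega,N,\epsilon,\eta$ and the stored episodes, construct a set $\widetilde{\mathcal Q}^N_\epsilon(\Omega)$, as large as possible, that is $\eta$-conservative. That is,

$$\Pr\big(\widetilde{\mathcal Q}^N_\epsilon(\Omega)\subseteq\mathcal Q^N_\epsilon(\Omega)\big)\ge\eta$$

must hold for every admissible kernel, logging policy and initial law.

## III. Main Results

### A. What surviving episodes determine

Let $h=Ks$, so that $s_0^2\le h\le1$.

**Lemma 1.** The conditional law $F_z$ of $z_2$ given $z_1=z$, and the conditional law $R_z$ of $z_1$ given $z_0=z$, act on bounded functions by

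$$F_zg=\frac{Kg(z)}{s(z)},\qquad R_zg=\frac{K(sg)(z)}{h(z)}=\frac{F_z(sg)}{F_zs}.\tag{2}$$

*Proof.* The first formula is read off from (1). Integrating out $z_2$ produces the factor $s(z_1)$, which gives the second. ∎

**Remark 1 (The final state is essential).** Take one action, $\mathcal X_S=[0,1]$, a positive affine $s$, and $K(x,\cdot)=s(x)\nu$ for the probability measure $\nu(dx)\propto dx/s(x)$. Start the episodes from $\nu$. All stored states except the last are then independent and uniform, whatever $s$ and $H$ are. Only the last state carries information.

We next express (2) as a linear equation for $s$. By the Kiefer–Wolfowitz theorem [16], every $k$-dimensional space of continuous functions on $\mathcal Z$ admits a finitely supported probability measure under which $\|f\|_\infty^2\le k\,\mathbb Ef^2$ for all $f$ in the space. For $\mathcal L_1$, take an orthonormal basis under this measure and divide it by $\sqrt d$ to obtain a vector $\psi$. For $\mathcal L_2$, call the measure $\omega$ and write $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm. Then

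$$\|\psi(z)\|\le1,\qquad \|v\|\le\sqrt d\,\|v^\top\psi\|_\infty,\qquad \|f\|_\infty\le d\,\|f\|_\omega\quad(f\in\mathcal L_2).\tag{3}$$

These objects depend only on the features. Let $\iota$ satisfy $\iota^\top\psi\equiv1$, and define

$$M(z)=F_z(\psi\psi^\top),\qquad r(z)=R_z\psi,\qquad G(z)=\big(I-r(z)\iota^\top\big)M(z).$$

For $g_i=v_i^\top\psi$, we have

$$v_1^\top G(z)v_2=F_z(g_1g_2)-R_z(g_1)F_z(g_2).\tag{4}$$

Fix $z_\circ\in\mathcal Z$, put $\tau=s(z_\circ)$, and write $s/\tau=w^\top\psi$. Equations (2) and (4) give

$$G(z)w=0\quad\text{for all }z,\qquad w^\top\psi(z_\circ)=1.\tag{5}$$

To show that (5) determines $w$ stably, we first use the finite rank.

**Lemma 2 (Finite rank forces variance).** Let the kernel be $\alpha$-linked. For bounded $f$, put $V=\sup_z\operatorname{Var}_{R_z}f$. Then

$$\operatorname{osc}_z(R_zf)\le5d\sqrt{V/(\alpha s_0)}.$$

*Proof.* Fix $t>\sqrt{V/(\alpha s_0)}$. Since $R_z\ge s_0F_z$ as measures, the laws $R_z,R_{z'}$ of adjacent pairs dominate a common measure of mass $\alpha s_0$. The triangle inequality in $L^2$ of that measure gives

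$$\sqrt{\alpha s_0}\,|R_zf-R_{z'}f|\le2\sqrt V.$$

Thus adjacent means differ by less than $2t$.

Suppose that $R_{z'}f-R_zf>5dt$ for some $z,z'$, and follow a path from $z$ to $z'$. For $j=0,\dots,d$, let $y_j$ be the first vertex whose mean is at least $R_zf+5jt$. Its mean is below $R_zf+(5j+2)t$. These $d+1$ means are at least $3t$ apart, so the open intervals $I_j$ of radius $3t/2$ around them are disjoint.

Chebyshev's inequality gives $R_{y_j}(f\notin I_j)\le4V/(9t^2)<1/2$. The matrix $[R_{y_j}(f\in I_l)]_{j,l=0}^d$ is therefore strictly diagonally dominant and has rank $d+1$. But by (2) its entries have the form $\phi(y_j)^\top\theta_l/h(y_j)$, so its rank is at most $d$. This contradiction shows that the oscillation is at most $5dt$. Now let $t$ decrease to $\sqrt{V/(\alpha s_0)}$. ∎

**Lemma 3 (Stability).** Let the kernel be $\alpha$-linked and $\kappa_1<\infty$. Whenever $v^\top\psi(z_\circ)=0$,

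$$\|Gv\|_\omega\ge\lambda\|v\|,\qquad\lambda=\frac{\alpha s_0^8}{32\kappa_1d^4}.$$

*Proof.* Assume $v\ne0$. Put $g=v^\top\psi$, $f=g/s$ and $\Delta=\operatorname{osc}f$, and let $V$ be as in Lemma 2. Since $f(z_\circ)=0$, we have $\Delta\ge\|g\|_\infty\ge\|v\|/\sqrt d$.

We first bound $V$ from below. Since $m_1=\int R_z\,m_0(dz)$, the law of total variance and Lemma 2 give

$$\operatorname{Var}_{m_1}f\le V+\tfrac14\big(\operatorname{osc}_zR_zf\big)^2\le\frac{8d^2V}{\alpha s_0}.$$

With $\bar f=\int f\,dm_1$, the function $s(f-\bar f)=g-\bar fs$ belongs to $\mathcal L_1$. Hence

$$\Delta^2\le\frac4{s_0^2}\|s(f-\bar f)\|_\infty^2\le\frac{4\kappa_1}{s_0^2}\operatorname{Var}_{m_1}f\le\frac{32\kappa_1d^2}{\alpha s_0^3}\,V.\tag{6}$$

We next relate $V$ to $Gv$. Define

$$W(z)=h(z)^2\operatorname{Var}_{R_z}f=\big[K(sf^2)\,Ks-(K(sf))^2\big](z).$$

This function belongs to $\mathcal L_2$, so (3) gives $\|W\|_\omega\ge s_0^4V/d$.

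For fixed $z$, the function $t_z=g-(R_zf)s=s(f-R_zf)$ belongs to $\mathcal L_1$. By (3), its coefficient vector has norm at most $\sqrt d\,\Delta$. Using (4) and then (2),

$$\sqrt d\,\Delta\,\|G(z)v\|\ge F_z(t_zg)-R_z(t_z)F_zg=F_z(t_zg)-(R_zf)F_z(st_z)=F_z(t_z^2).$$

Moreover, $F_z(t_z^2)\ge s_0\,(F_zs)\operatorname{Var}_{R_z}f\ge s_0W(z)$, because $F_zs=h(z)/s(z)\ge h(z)^2$. Taking norms and applying (6),

$$\|Gv\|_\omega\ge\frac{s_0^5V}{d^{3/2}\Delta}\ge\frac{\alpha s_0^8\,\Delta}{32\kappa_1d^{7/2}}\ge\lambda\|v\|.\qquad∎$$

It remains to account for the scale. Fix $x_\dagger\in\mathcal X\setminus\mathcal X_S$ and define

$$c_*=\max\left\{\frac{1-\epsilon_0}{\inf_{z\in\mathcal S_0}\mathbb P(\Omega_0\mid z)},\ \frac{s_0}{\inf_{\mathcal Z}s}\right\},\qquad \mathbb P_*=c_*\mathbb P+(1-c_*)\delta_{x_\dagger}.$$

Thus $c_*\in[1-\epsilon_0,1]$ is the smallest factor by which all safe transition probabilities can be multiplied without violating Assumption 2. Define the *certifiable operator*

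$$\mathcal C^N_\epsilon(\Omega)=\{x\in\Omega:c_*^N\,p_0^\Omega(x)\ge1-\epsilon\}.$$

**Theorem 1 (Exact limit of certification).** Let Assumptions 1–3 hold.

(i) Suppose that $\mathbb P$ is $\alpha$-linked and $\kappa_2<\infty$. Let an admissible $\mathbb P'$, with any logging policy and initial law, produce the same law of $(z_0,z_1,z_2)$. Then there is a constant $c\ge c_*$ such that

$$\mathbb P'(A\mid z)=c\,\mathbb P(A\mid z)\qquad(A\subseteq\mathcal X_S,\ z\in\mathcal Z).$$

(ii) The kernel $\mathbb P_*$ is admissible, produces the same law of stored episodes as $\mathbb P$, and has safety operator $\mathcal C^N_\epsilon$. Consequently, every solution of Problem 1 satisfies $\Pr\big(\widetilde{\mathcal Q}^N_\epsilon(\Omega)\subseteq\mathcal C^N_\epsilon(\Omega)\big)\ge\eta$ under $\mathbb P$.

*Proof.* (i) Use primes for the second model. For bounded $g$, Lemma 1 shows that $s'Kg-sK'g$ vanishes $m_1$-almost everywhere and that $h'K(sg)-hK'(s'g)$ vanishes $m_0$-almost everywhere. Both belong to $\mathcal L_2$, so both vanish identically. Hence $F'=F$, $R'=R$ and $G'=G$.

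By (5) and Lemma 3, $w'=w$. Thus $s'=cs$ for a constant $c$, and $K'=s'F=cK$. Summing over the next action gives the claim, and admissibility of $\mathbb P'$ forces $c\ge c_*$.

(ii) The measures $c_*\nu_\ell+(1-c_*)\nu_\ell(\mathcal X)\delta_{x_\dagger}$ represent $\mathbb P_*$ and have total variation at most one. Assumption 2 holds by the definition of $c_*$. The weight of every surviving episode is multiplied by $c_*^H$, which cancels on conditioning. Every $N$-step safety probability is multiplied by $c_*^N$. The last assertion is the requirement of Problem 1 applied to $\mathbb P_*$. ∎

**Remark 2 (When nothing is lost).** If the seed bound is tight, for instance if $\epsilon_0=0$, then $c_*=1$ and $\mathcal C^N_\epsilon=\mathcal Q^N_\epsilon$. The scalar is also determined if episodes start in $\mathcal X_S$ and their overall survival rate is known. Indeed, two models with $K'=cK$ and the same law of stored episodes have the same initial law, since $K^H1>0$. Their survival rates then differ by the factor $c^H$.

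### B. Computing an $\eta$-conservative operator

The functions $M$ and $r$ are ratios of functions in $\mathcal L_1$, so linear regression does not estimate them. We clear the denominator and use $\mathcal L_2$ as instruments, which gives a convex problem.

Let $(z_0^i,z_1^i,z_2^i)_{i=1}^T$ be the data. Let $\sigma_j$ be the least constant such that

$$\|f\|_\infty^2\le\sigma_j^2\sum_if(z_t^i)^2\qquad(f\in\mathcal L_j,\ t=0,1).$$

These are observable, unregularized counterparts of the widths in [1].

Fix $t\in\{0,1\}$ and identify functions with their arrays of values at $(z_t^i)_i$. Let $\Pi_j$ be the orthogonal projection onto the arrays arising from $\mathcal L_j$, acting coordinatewise on vector-valued arrays.

**Lemma 4 (Ratio regression).** Let $\sigma_2<\infty$ and $y=a/b+\xi$, where $a$ has coordinates in $\mathcal L_1$, $b\in\mathcal L_1$, and $0<b_0\le b\le1$ on $\mathcal Z$. Let $(\hat a,\hat b)$ minimize

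$$\|\Pi_2(\hat b\,y-\hat a)\|\tag{7}$$

over all pairs satisfying the same constraints as $(a,b)$. Then

$$\sup_z\left\|\frac{\hat a(z)}{\hat b(z)}-\frac{a(z)}{b(z)}\right\|\le\frac{2\sigma_2\|\Pi_3\xi\|}{b_0^2}.$$

*Proof.* Let $c\in\mathcal L_1$ with $|c|\le1$. Multiplication by $c$ maps $\mathcal L_2$ into $\mathcal L_3$ without increasing array norms, so $\|\Pi_2(c\xi)\|\le\|\Pi_3\xi\|$. In particular, comparison with $(a,b)$ shows that the minimum of (7) is at most $\|\Pi_3\xi\|$.

The function $v=\hat ba-b\hat a$ has coordinates in $\mathcal L_2$, and $v/b=(\hat by-\hat a)-\hat b\xi$. Since $b\le1$, its array satisfies

$$\|v\|^2\le\langle v,v/b\rangle=\big\langle v,\ \Pi_2(\hat by-\hat a)-\Pi_2(\hat b\xi)\big\rangle\le2\|v\|\,\|\Pi_3\xi\|.$$

Hence $\|v(z)\|\le2\sigma_2\|\Pi_3\xi\|$ for every $z$. Divide by $b\hat b\ge b_0^2$. ∎

The operator is computed in four steps.

*Step 1: estimate the two transitions.* Obtain $\hat M$ from (7) with design $z_1^i$, responses $\psi(z_2^i)\psi(z_2^i)^\top$ and $b_0=s_0$. Obtain $\hat r$ from (7) with design $z_0^i$, responses $\psi(z_1^i)$ and $b_0=s_0^2$, and project its values onto the unit ball. Put $\hat G=(I-\hat r\iota^\top)\hat M$.

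*Step 2: estimate relative survival.* Let $\hat w$ minimize $\|\hat Gv\|_\omega$ subject to $v^\top\psi(z_\circ)=1$. Put

$$\hat s=\hat w^\top\psi,\qquad\hat\lambda=\inf\{\|\hat Gv\|_\omega:\ \|v\|=1,\ v^\top\psi(z_\circ)=0\}.$$

*Step 3: reweight and calibrate.* For $g:\mathcal X_S\to[0,1]$, let $\hat Kg\in\mathcal L_1$ be the least-squares fit of the targets $\hat s(z_1^i)g(x_2^i)$ at the points $z_1^i$. Put

$$\hat\vartheta=\max\left\{1,\ \min\left\{\frac{\inf_{\mathcal S_0}\hat K1_{\Omega_0}}{1-\epsilon_0},\ \frac{\inf_{\mathcal Z}\hat s}{s_0}\right\}\right\}.$$

*Step 4: run the backward recursion.* Let $\beta=d^{3/2}+\sqrt{4d\log(9T)+8\log(12/\delta)}$, and define the radii

$$e_G=\frac{6\sqrt d\,\beta\sigma_2}{s_0^4},\quad e_s=\frac{2\sqrt d\,e_G}{s_0\hat\lambda},\quad e_K=\sigma_1\Big(\sqrt T\,e_s+\frac{\beta+2}{s_0}\Big),\quad e=\frac{2e_K}{s_0}.$$

If $\sigma_2=\infty$, $\hat\lambda=0$ or $e>1/2$, abstain by setting $\tilde p_0=0$. Otherwise, set $\tilde p_N=1_\Omega$ and, for $j=N-1,\dots,0$,

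$$\ell_j=\hat K\tilde p_{j+1}/\hat\vartheta-e,\qquad\tilde p_j(x)=1_\Omega(x)\max_u\operatorname{sat}\ell_j(x,u).\tag{8}$$

Return $\widetilde{\mathcal Q}^N_\epsilon(\Omega)=\{x\in\Omega:\tilde p_0(x)\ge1-\epsilon\}$. Equation (8) is the recursion of [1] with learned survival weights on the targets. All stages use the same data.

**Theorem 2 (Conservative and tight operator).** Let Assumptions 1–3 hold and fix $\Omega\subseteq\mathcal X_S$.

(i) For every $T$, with probability at least $\eta$, we have $\tilde p_0\le c_*^Np_0^\Omega$. In particular, the operator is $\eta$-conservative.

(ii) There is an absolute constant $C$ with the following property. Suppose that the kernel is $\alpha$-linked, $\gamma\in(0,1)$, and

$$T\ge C\,\frac{d^{10}\kappa_1^3\beta^2}{\alpha^2s_0^{28}}\cdot\frac{\kappa_2N^2}{\gamma^2}.\tag{9}$$

Then, with probability at least $\eta$, we have $c_*^Np_0^\Omega-\gamma\le\tilde p_0\le c_*^Np_0^\Omega$, and hence

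$$\mathcal C^N_{\epsilon-\gamma}(\Omega)\subseteq\widetilde{\mathcal Q}^N_\epsilon(\Omega)\subseteq\mathcal C^N_\epsilon(\Omega).\tag{10}$$

The proof is given in the Appendix.

**Remark 3 (Computation).** The procedure does not need to know $\alpha$, $\kappa_1$ or $\kappa_2$. Its fitting steps are two convex quadratic programs and linear least squares. For infinite $\mathcal X_S$, the constraints in (7), the widths and the infima require optimizing explicit functions over $\mathcal Z$. We treat these operations as exact and make no claim about their cost in the state dimension.

### C. Necessity of quadratic coverage

When failures are retained, unweighted regression applies, and its error involves only $\sigma_1$. We now show that the additional dependence on $\kappa_2$ cannot be removed.

**Theorem 3 (Lower bound).** Let $N\ge1$, $0<\gamma\le\epsilon\le1/4$, $\kappa\ge16$ and $\delta<1/4$. There are two admissible models with common features and seed, one action, and

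$$d=H=2,\qquad s_0=\alpha=\tfrac12,\qquad c_*=1,\qquad\kappa_1\le4,\qquad\kappa_2\le\kappa,$$

for which the following holds. Any procedure that achieves (10) for $\Omega=\mathcal X_S$ with probability at least $1-\delta$ in both models needs

$$T\ge\frac{\kappa N^2}{48\gamma^2}\log\frac1{4\delta}.$$

*Proof.* Let $\mathcal X_S=[0,1]$ and $\mathcal X=[0,1]\cup\{2\}$. Set $\phi(x)=(1-x,x)$ on $[0,1]$ and $\phi(2)=\phi(1)$. With $q=4/\kappa\le1/4$ and $a\in[1/2,1]$, let

$$\nu_1=(1-q)\delta_0+q\delta_{1/2},\qquad\nu_2=a\delta_1+(1-a)\delta_2.$$

Then $s(x)=1-x+ax\ge1/2$. The seed $\Omega_0=\{0\}$ with $\epsilon_0=q$ is tight, so $c_*=1$. The kernel is $\frac12$-linked because $\mathcal X_S$ is connected.

The two models use $a_\pm=(1-\epsilon\pm\gamma)^{1/N}$. Since $p_0^{\mathcal X_S}(1)=a^N$, condition (10) requires the output to contain the state $1$ under $a_+$ and to exclude it under $a_-$. In each model take $\rho\propto m_0/h$, so that the stored initial state has law

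$$m_0=\tfrac{1-q}2(\delta_0+\delta_1)+q\delta_{1/2}.$$

We check coverage. By (2), $R_0(\{1/2\})\in[3q/4,q]$, the remaining mass of $R_0$ is at $0$, and $R_1=\delta_1$. Hence both $m_0$ and $m_1$ give mass at least $1/4$ to each endpoint and at least $q/4$ to the midpoint. The absolute value of an affine function is largest at an endpoint, so $\kappa_1\le4$. The squares of the quadratic Lagrange polynomials at $0,\frac12,1$ sum to $1-\frac32y^2(1-y^2)\le1$, where $y=2x-1$. By Cauchy–Schwarz, $\kappa_2\le4/q=\kappa$.

Given $x_0$, the law of $(x_1,x_2)$ is an exponential family with parameter $\log a$ and statistic $Y=1\{x_1=1\}+1\{x_2=1\}$. For every $a\in[1/2,1]$, the conditional variance of $Y$ is zero at $x_0=1$ and at most $1$ at $x_0=1/2$. At $x_0=0$ it is at most $q$, because there $Y\le1\{x_1=1/2\}$.

Within an exponential family, the Kullback–Leibler divergence is at most half the squared parameter difference times the largest intermediate variance. Averaging over $m_0$ and using $\log(a_+/a_-)\le4\gamma/N$, the divergence per episode satisfies

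$$D\le\frac12\cdot\frac{3q}2\cdot\frac{16\gamma^2}{N^2}=\frac{48\gamma^2}{\kappa N^2}.$$

By the Bretagnolle–Huber inequality [17, Thm. 14.2], the two error probabilities of any test sum to at least $\frac12\exp(-TD)$. Thus $2\delta\ge\frac12\exp(-TD)$, which is the claim. ∎

**Remark 4 (Loss of identifiability).** For $q=0$, the two models produce identically distributed logs although $\kappa_1=2$. Coverage of the features alone therefore does not suffice even with unlimited data. Linking cannot be dropped either. If $\mathcal X_S$ has two states, each of which either stays put or fails, the survivors reveal neither failure probability.

## IV. Application to Shielding

We now turn the operator into an invariant set and a policy. As in [1], fresh data allow a data-dependent set to be certified. We prune with a margin so that certification eventually succeeds.

**Algorithm 1 (PCIS from surviving episodes).** Fix $\gamma\in(0,\epsilon/3)$. Set $J=\lceil Nd/\gamma\rceil+1$ and $\Omega^{(0)}=\mathcal X_S$. For $i=0,\dots,J-1$:

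1. Compute $\tilde p_0$ for $\Omega^{(i)}$ from a fresh batch, with $\delta/J$ in place of $\delta$.
2. If $\tilde p_0\ge1-\epsilon$ on $\Omega^{(i)}$, return $\widehat\Omega=\Omega^{(i)}$ and the policy $u_j(x)\in\arg\max_u\ell_j(x,u)$.
3. Otherwise, set $\Omega^{(i+1)}=\{x\in\Omega^{(i)}:\tilde p_0(x)\ge1-\epsilon+2\gamma\}$.

If no round accepts, return the empty set.

**Corollary 1 (Nearly the largest certifiable PCIS).** Let Assumptions 1–3 hold. With probability at least $\eta$, the set $\widehat\Omega$ is an $(N,\epsilon)$-PCIS under the returned policy. If the kernel is $\alpha$-linked and every batch satisfies (9), then with probability at least $\eta$ it also contains every $(N,\epsilon-3\gamma)$-PCIS of $\mathbb P_*$.

Conversely, suppose a procedure returns an $(N,\epsilon)$-PCIS with probability at least $\eta$ for every admissible kernel. Then, under $\mathbb P$, it returns an $(N,\epsilon)$-PCIS of $\mathbb P_*$ with probability at least $\eta$.

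*Proof.* Condition on earlier batches, apply Theorem 2, and take a union bound over the rounds. Inequality (14) in the Appendix gives $\tilde p_j(x)\le K\tilde p_{j+1}(x,u_j(x))$. By backward induction, the returned policy remains in $\widehat\Omega$ with probability at least $\tilde p_0\ge1-\epsilon$.

Now assume the conditions for tightness, and let $S$ be an $(N,\epsilon-3\gamma)$-PCIS of $\mathbb P_*$. If $S\subseteq\Omega^{(i)}$, then $\tilde p_0\ge c_*^Np_0^S-\gamma\ge1-\epsilon+2\gamma$ on $S$. Thus no point of $S$ is ever removed.

It remains to show that some round accepts. The measure $\Lambda=\sum_\ell|\nu_\ell|$ has mass at most $d$ and satisfies $\mathbb P(\cdot\mid z)\le\Lambda$. If no round accepts, one of the disjoint sets $\Omega^{(i)}\setminus\Omega^{(i+1)}$, $i\le J-2$, has $\Lambda$-mass at most $\gamma/N$. Any policy enters this set during steps $1,\dots,N$ with probability at most $\gamma$. Hence, on $\Omega^{(i+1)}$,

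$$c_*^Np_0^{\Omega^{(i+1)}}\ge c_*^Np_0^{\Omega^{(i)}}-\gamma\ge1-\epsilon+\gamma.$$

Round $i+1$ then accepts, a contradiction. The converse follows from Theorem 1(ii). ∎

## V. Conclusion and Future Directions

Under positivity, linking and quadratic coverage, deleting all failed episodes of a linear MDP hides only one scalar about its safe transitions. A seed set bounds that scalar, and a reweighted backward recursion then certifies, up to an arbitrarily small margin, everything that can be certified. For operator evaluation, the dependence of the sample size on quadratic coverage, horizon and accuracy is optimal up to logarithms.

Several questions remain. The powers of $d$, $\kappa_1$, $1/\alpha$ and $1/s_0$ in (9) are large, and our lower bound does not match them. The survival floor excludes surely fatal actions. The analysis also assumes that the logging policy is fixed within a batch, so an extension to policies that change during learning would be useful.

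## Appendix: Proof of Theorem 2

*A concentration bound.* Let $y_1,\dots,y_T$ be independent random vectors in a Euclidean unit ball, and put $\xi_i=y_i-\mathbb Ey_i$. Let $\Pi$ be a fixed orthogonal projection on $\mathbb R^T$ of rank at most $d^3$. The variable $B=\|\Pi\xi\|$ satisfies

$$\mathbb EB^2=\sum_i\Pi_{ii}\,\mathbb E\|\xi_i\|^2\le d^3.$$

Write $B=\langle U,\xi\rangle$ for a unit array $U$ in the range of $\Pi$. Let $B_i$ be the infimum of $B$ over the value of $y_i$. Then $B-B_i\le2\|U_i\|$, so $\sum_i(B-B_i)^2\le4$. By [18, Thm. 6.7], an almost sure bound $v$ on this sum implies $\Pr(B>\mathbb EB+t)\le\exp(-t^2/(2v))$. Therefore

$$\Pr(\|\Pi\xi\|>\beta)\le\frac{\delta}{12(3\sqrt T)^d}.\tag{11}$$

*The confidence event.* Apply (11) to each regression in Step 1, conditionally on its own design. By Lemma 1, both have the form required in Lemma 4. Each satisfies $\|\Pi_3\xi\|\le\beta$ except with probability at most $\delta/6$.

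For Step 3, consider the deterministic class

$$\mathcal G=\{1_{\Omega_0}\}\cup\Big\{1_\Omega\max_u\operatorname{sat}f(\cdot,u):\ f\in\mathcal L_1,\ \|f\|_\infty\le1\Big\}.$$

Its parametrization by $f$ is $1$-Lipschitz in the supremum norm. The volume bound therefore gives a $T^{-1/2}$-net of $\mathcal G$ with at most $2(3\sqrt T)^d$ elements.

For $g\in\mathcal G$, put $\xi_g^i=s(z_1^i)g(x_2^i)-Kg(z_1^i)$. Given $(z_1^i)_i$, these are independent centered versions of $[0,1]$-valued variables. Also, $\|\xi_g-\xi_{g'}\|\le2\sqrt T\|g-g'\|_\infty$. Applying (11) on the net gives

$$\sup_{g\in\mathcal G}\|\Pi_1\xi_g\|\le\beta+2$$

except with probability at most $\delta/6$.

These three events hold together with probability at least $1-\delta/2$, and we work on their intersection. Part (i) is trivial if the procedure abstains, so assume for now that it does not.

*Error in the survival weights.* By Lemma 4, both $\hat M$ and $\hat r$ have uniform error at most $2\beta\sigma_2/s_0^4$. We have

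$$\hat G-G=(I-\hat r\iota^\top)(\hat M-M)-(\hat r-r)\iota^\top M,$$

where $\|\hat r\|\le1$, $\|\iota\|\le\sqrt d$ and $\|M(z)\iota\|=\|F_z\psi\|\le1$. Hence

$$\sup_z\|\hat G(z)-G(z)\|\le e_G.\tag{12}$$

Since $Gw=0$ and $\|w\|\le\sqrt d/s_0$, optimality of $\hat w$ gives

$$\hat\lambda\|\hat w-w\|\le\|\hat G(\hat w-w)\|_\omega\le2\|\hat Gw\|_\omega\le2\sqrt d\,e_G/s_0.$$

Thus $\|\hat s-s/\tau\|_\infty\le e_s$.

*Error in one backward step.* For $g\in\mathcal G$, the targets in Step 3 differ from $Kg(z_1^i)/\tau$ by

$$(\hat s-s/\tau)(z_1^i)\,g(x_2^i)+\xi_g^i/\tau.$$

Since $Kg/\tau\in\mathcal L_1$, applying $\Pi_1$ and the definition of $\sigma_1$ gives $\|\hat Kg-Kg/\tau\|_\infty\le e_K$.

The constant function shows that $\sigma_1\sqrt T\ge1$, so $e_s\le e_K$. Using $1-\epsilon_0\ge s_0$ and $1/(c_*\tau)\ge1$, we obtain $|\hat\vartheta-1/(c_*\tau)|\le e_K/s_0$. Now

$$\frac{\hat Kg}{\hat\vartheta}-c_*Kg=\frac1{\hat\vartheta}\left[\Big(\hat Kg-\frac{Kg}\tau\Big)+c_*Kg\Big(\frac1{c_*\tau}-\hat\vartheta\Big)\right].$$

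Because $\hat\vartheta\ge1$ and $0\le c_*Kg\le1$, it follows that

$$\|\hat Kg/\hat\vartheta-c_*Kg\|_\infty\le e\qquad(g\in\mathcal G).\tag{13}$$

*Backward induction.* We have $\tilde p_N\in\mathcal G$. If $\tilde p_{j+1}\in\mathcal G$, then (13) gives

$$c_*K\tilde p_{j+1}-2e\le\ell_j\le c_*K\tilde p_{j+1}.\tag{14}$$

Since $e\le1/2$, the function $\ell_j\in\mathcal L_1$ has norm at most one, so $\tilde p_j\in\mathcal G$. Thus (14) holds at every stage.

The functions $v_j=c_*^{N-j}p_j^\Omega$ satisfy $v_j=1_\Omega\max_uc_*Kv_{j+1}$. Monotonicity of $K$, the bound $K1\le1$ and (14) give

$$v_j-2(N-j)e\le\tilde p_j\le v_j.\tag{15}$$

This proves (i).

*Sample size.* We use the matrix Chernoff bound [19] in the following form. If $\chi_i\in\mathbb R^k$ are i.i.d. with $\mathbb E\chi_i\chi_i^\top=I$ and $\|\chi_i\|^2\le\kappa$, then $\sum_{i\le T}\chi_i\chi_i^\top\succeq(T/2)I$ except with probability at most $k\exp(-T/(8\kappa))$.

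Apply this to an $L^2(m_t)$-orthonormal basis of $\mathcal L_j$, for $j=1,2$ and $t=0,1$. For large $C$, condition (9) implies $T\ge8\kappa_2\log(8d^2/\delta)$. Hence, outside a further event of probability at most $\delta/2$,

$$\sigma_1^2\le2\kappa_1/T,\qquad\sigma_2^2\le2\kappa_2/T.$$

The derivation of (12) requires only $\sigma_2<\infty$, so it applies. Condition (9) gives $e_G\le\lambda/2$, and Lemma 3 then yields $\hat\lambda\ge\lambda/2$. Substituting into the radii,

$$e\le C'\,\frac{d^5\kappa_1^{3/2}\beta}{\alpha s_0^{14}}\sqrt{\frac{\kappa_2}T}$$

for an absolute constant $C'$. For large $C$, this gives $2Ne\le\gamma$. The procedure therefore does not abstain, and (15) proves (ii). ∎
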